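# The Least Gain of Linear Distributed Optimization Controllers for Nonlinear Agents With One Strongly Convex Cost Is of Order $N^{2/3}$ on Well-Connected Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how much gain is needed for exact distributed optimization with disturbance rejection by $N$ nonlinear agents of unity relative degree. One linear time-invariant controller must serve all agents with finite-gain zero dynamics and linear growth constant $\nu$. It must also serve all differentiable convex costs of which at least one, at an unknown agent, is $m$-strongly convex. For $m\le1$ and large $N/m$, every such controller has short-time gain at least $\nu(N/m)^{2/3}/144$, on every connected undirected graph with weighted degrees at most one. A new design attains this order when the effective resistances are at most $N^{1/3}$, whereas the design of Wang, Hong, and Ji needs order $N/m$. For quadratic costs and bounded resistances, the optimal exponent is $1/2$.

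*Index Terms*—Distributed optimization, disturbance rejection, fundamental limitations, high-gain feedback, internal model (IM).

## I. INTRODUCTION

Continuous-time distributed optimization drives a group of agents to the minimizer of a sum of private costs. For single integrators, proportional-integral feedback achieves this [2], [3]. Wang, Hong, and Ji [1] added an internal model (IM) and a high gain, and thereby covered uncertain nonlinear agents under exogenous disturbances. Their controller is linear, measures only a gradient and a relative output at each agent, and needs only one cost to be strongly convex. Later designs treat higher order agents and digraphs using optimal signal generators [4], [5].

The gain in [1] grows at least linearly with the number of agents. Since a large gain demands fast sensors and actuators, it matters how much of this growth is unavoidable. Known limits of network control concern coherence [6] and the instability of fixed high-order consensus laws [7]. In optimization, the optimal dependence on conditioning is typically a square root, as shown by oracle arguments [8] and by gain-margin theory [9], [10]. Tradeoffs between speed and stochastic noise are studied in [11] and [12]. To our knowledge, the gain needed for solvability with uncertain nonlinear agents has not been determined.

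In this paper, we address this question for linear controllers in the setting of [1, Th. 2]. With the definitions of Section II, and for $N/m\ge1728$, the contributions are as follows.

1) Every admissible controller has gain at least of order $\nu(N/m)^{2/3}$. The local controllers may differ, have any order, and be tailored to the graph. Only convergence of the outputs is required.

2) Two additional states per agent reduce the gain of [1] from order $1/\bar m$ to order $(N/m)^{2/3}+\bar m^{-1/2}$. Here $\bar m\le m/N$ is the eigenvalue in (2). Both terms are necessary if the designer knows only a lower bound on $\bar m$.

3) For quadratic costs, the exponent $2/3$ becomes $1/2$. The larger exponent is therefore caused by the nonlinearity of the gradients.

Section II states the problem, and Section III derives necessary conditions for solvability. Section IV proves the bounds. Sections V and VI treat particular networks and the controller of [1], and Section VII concludes.

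*Notations:* The vector $\mathbf 1$ has unit entries, $b_i$ is the $i$th coordinate vector, and $E_i=b_ib_i^\top$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its induced norm, and $\|\cdot\|_t$ for the norm of $L^2(0,t)$. A hat denotes the Laplace transform and $*$ denotes convolution. A rational matrix is *stable* if its poles have negative real parts.

## II. PROBLEM FORMULATION

Consider $N\ge2$ agents
$$\dot z_i=g_{i1}(z_i,y_i),\qquad \dot y_i=g_{i2}(z_i,y_i)+q_i(t)+u_i. \tag{1}$$
Here $y_i,u_i\in\mathbb R$, the state $z_i$ has any finite dimension, and $g_{i1},g_{i2}$ are smooth and vanish at the origin. The disturbance $q_i$ is any solution of $P_i(d/dt)q_i=0$, where $P_i$ is a known monic polynomial with $P_i(0)=0$. The $P_i$ come from a fixed finite list. Agent $i$ has a cost $f_i:\mathbb R\to\mathbb R$. Fix $0<m\le1$ and $\nu\ge1$.

*Assumption 1:* The graph, with weights $a_{ij}$ and Laplacian $L$, is undirected and connected, and $\sum_ja_{ij}\le1$ for every $i$.

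*Assumption 2:* Each $f_i$ is convex and differentiable, and some $f_i$ is $m$-strongly convex.

Let $y^*$ be the minimizer of $\sum_if_i$, and let $e_i=y_i-y^*$.

*Assumption 3:* The equation $g_{i1}(z_i^*,y^*)=0$ has a unique solution. With $\bar z_i=z_i-z_i^*$ and $\bar g_{i2}=g_{i2}(z_i,y_i)-g_{i2}(z_i^*,y^*)$, there is a positive definite, radially unbounded $C^1$ function $V_i(\bar z_i)$ such that
$$\nabla V_i^\top g_{i1}\le-|\bar z_i|^2+e_i^2,\qquad |\bar g_{i2}|\le\nu(|\bar z_i|+|e_i|).$$

These are the hypotheses of [1, Th. 2], after normalizing the weights and rescaling $z_i$. The proof of that theorem uses a gain proportional to $1/\bar m$, where
$$\bar m=\min_i\lambda_{\min}(L+mE_i)\in(0,m/N]. \tag{2}$$

Let $\ell_i=\sum_ja_{ij}(y_i-y_j)$. Throughout, a *controller* is a collection of finite-dimensional linear systems
$$\mathrm{col}(\dot\xi_i,u_i)=\Lambda_i\,\mathrm{col}\big(\xi_i,\nabla f_i(y_i),\ell_i\big),\qquad \xi_i(0)=0, \tag{3}$$
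with constant matrices $\Lambda_i$.

*Definition 1:* A controller is *admissible* on a graph if every closed-loop solution exists on $[0,\infty)$ and satisfies $y(t)\to y^*\mathbf 1$. This is required for all costs and agents satisfying Assumptions 2 and 3, all disturbances, and all $(z(0),y(0))$. It is *quadratically admissible* if the same holds whenever the costs are polynomials of degree at most two.

*Definition 2:* A controller has *gain at most $\kappa$* if, for every $i$, any two input signals of (3) bounded by one produce $|u_i(t)|\le\kappa e^{\kappa t}$ for all $t\ge0$.

*Remark 1:* This is a short-time gain, independent of the realization. It is at most $\max_i\|\Lambda_i\|_\infty$, so a lower bound on it constrains the coefficients of every realization. It permits integrators and unstable IMs, and it does not limit the gain at zero frequency. The controller of [1] is admissible for a large enough gain parameter, because its tuning uses only $\nu$, $\bar m$, and the IMs.

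## III. PROBLEM CONVERSION BASED ON TEST AGENTS

We first convert admissibility into two input-output properties. Let $-K_i(s)$ and $-C_i(s)$ be the transfer functions of (3) from $\nabla f_i$ and $\ell_i$ to $u_i$. Put $K=\mathrm{diag}(K_i)$ and $C=\mathrm{diag}(C_i)$. Choose $\alpha\in[\nu/2,\nu]$ that is not a pole of $K$ or $C$, and take $q_i=0$. The *test agent*
$$\dot z_i=-z_i,\qquad \dot y_i=\alpha y_i+u_i \tag{4}$$
satisfies Assumption 3 for every $y^*$. For $h\in\mathcal H=\{h\in[0,\infty)^N:\max_ih_i\ge m\}$, define
$$\hat W_h(s)=\big[(s-\alpha)I+K(s)\,\mathrm{diag}(h)+C(s)L\big]^{-1}.$$

*Lemma 1:* Under Assumption 1, let the controller be quadratically admissible. Then every $\hat W_h$ is stable. Moreover, there is an index $i_0$ such that, with $\hat W=\hat W_{mb_{i_0}}$, the matrix $\hat G=\hat WK$ is stable and every entry of $\hat G(\alpha)$ is at least $1/m$.

*Proof:* Take the agents (4) and the costs $f_i(y)=h_iy^2/2+c_iy$. Then
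$$\hat y=\hat W_hy(0)-\hat W_hKc/s.$$
The output converges for all $y(0)$ and $c$, with limit zero if $c=0$. Hence $\hat W_h$ and $\hat W_hK$ are stable. Both are strictly proper.

It follows that $K(\alpha)\mathrm{diag}(h)+C(\alpha)L$ is nonsingular on $\mathcal H$. Choosing $h$ with $h_j=0$ shows that $C_j(\alpha)\ne0$. Put $w_j=K_j(\alpha)/C_j(\alpha)$. The symmetric matrix $L+\mathrm{diag}(w_jh_j)$ is then nonsingular on the connected set $\mathcal H$. Thus $w_j\neq0$, and the number of negative eigenvalues is constant on $\mathcal H$.

At $h=mb_j$, this number is zero if $w_j>0$ and one if $w_j<0$. So if one $w_j$ were negative, all would be. The number would then equal $N\ge2$ at a large multiple of $\mathbf 1$, a contradiction. Therefore every $w_j$ is positive.

Let $i_0$ minimize $w_i$. We have
$$\hat G(\alpha)=(L+mw_{i_0}E_{i_0})^{-1}\mathrm{diag}(w).$$
Let $(L+mw_{i_0}E_{i_0})x=b_j$. Summing the entries gives $x_{i_0}=1/(mw_{i_0})$. Also $(Lx)_k\ge0$ for $k\ne i_0$, so a minimum of $x$ at such a node is shared by its neighbors. By connectivity, $x_k\ge x_{i_0}$ for all $k$. Hence $\hat G_{kj}(\alpha)=w_jx_k\ge1/m$. ∎

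Fix a smooth, nondecreasing, 1-Lipschitz function $\varphi$ that vanishes on $(-\infty,1]$ and has $\varphi(3)\ge1$. Define costs by
$$\nabla f_{i_0}(y)=my+\varphi(y),\qquad \nabla f_i(y)=\varphi(y)\quad(i\ne i_0). \tag{5}$$
They satisfy Assumption 2 with $y^*=0$. If a signal $D(t)$ is added to every $\dot y_i$ in (4), the response from rest satisfies
$$y=W*(D\mathbf 1)-G*\varphi(y), \tag{6}$$
where $\varphi$ acts entrywise and the kernels $W,G$ decay exponentially.

The next lemma shows that an agent can store the energy of this response and use it to repeat $D$ forever. Repeating a bad input is a familiar way to prove necessity of small-gain conditions [13]. Here the repetition must be generated by smooth, time-invariant, uncoupled agents.

*Lemma 2:* Under Assumption 1, let the controller be admissible. Let $D$ be smooth with compact support in $(0,\infty)$, and let $y^\circ$ solve (6). Then $y^\circ(t)\to0$, and for at least one $k$,
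$$\nu^2\int_0^\infty (y_k^\circ)^2dt\le\int_0^\infty D^2dt. \tag{7}$$

*Proof:* There are three steps.

1) *One pulse.* Add to $\dot y_i$ in (4) the smooth function of $z_i$ that equals $D(\ln(Z/z_i))$ for $0<z_i<Z$ and zero elsewhere. For large $Z$, it is bounded by $\nu|z_i|$, so Assumption 3 holds. From $z_i(0)=Z$ and $y(0)=0$, these agents produce $y^\circ$. Hence $y^\circ\to0$.

2) *Periodic pulses.* Suppose that (7) fails for every $k$, and put $A=\nu^{-2}\int D^2$. Choose $T_1$ beyond the support of $D$ such that $\int_0^{T_1}(y_k^\circ)^2>A$ for all $k$, and $\|y^\circ(t)\|_\infty\le1/2$ for $t\ge T_1$.

For $T>T_1$, let $y$ be the response to $D_T(t)=\sum_{n\ge0}D(t-nT)$. On $[0,T]$, the function $y^{(n)}(t)=y(nT+t)$ satisfies (6) with an additional term $\rho_n$, which collects the contributions from before time $nT$.

Suppose that $\|\rho_n(t)\|_\infty\le\delta$ on $[0,T]$. Gronwall's inequality gives $\|y^{(n)}-y^\circ\|_\infty\le c_1\delta$ on $[0,T_1]$. After $T_1$, both $\varphi(y^{(n)})$ and $\varphi(y^\circ)$ vanish as long as $\|y^{(n)}\|_\infty\le1$. During that time,
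$$\|y^{(n)}-y^\circ\|_\infty\le\delta+c_1\delta\int_0^\infty\|G\|_\infty dt\le c_2\delta .$$
We take $c_2\ge c_1$, and both constants are independent of $n$ and $T$. If $c_2\delta<1/2$, the bound persists on all of $[0,T]$. Thus $\varphi(y^{(n)})$ is uniformly bounded and vanishes after $T_1$.

If this holds in all earlier periods, then
$$\|\rho_n(t)\|_\infty\le c_3\sum_{j\ge1}e^{-\beta(jT-T_1)},$$
with $c_3,\beta>0$ independent of $n$ and $T$. This is at most $\delta$ for large $T$, so induction applies, starting from $\rho_0=0$. Choosing first $\delta$ and then $T$, we obtain $\Delta>0$ such that
$$\int_{nT}^{(n+1)T}y_k^2\,dt\ge A+\Delta\qquad\text{for all }n,k. \tag{8}$$

3) *Realization by an agent.* Let $\omega=2\pi/T$, and let $\Pi$ be the smooth $2\pi$-periodic function with $\nu\Pi(\omega t)=D_T(t)$ for $t\ge0$. Take $z=\mathrm{col}(v,r,x)\in\mathbb R^2\times\mathbb R\times\mathbb R$ and
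$$V=|v|^2+r^2+x^2/\varepsilon^2,\qquad 0<\varepsilon\le1.$$
On $\{v\ne0,\ x>0\}$, define a vector field $g(z,y)$ by
$$\dot v=\omega\,\mathrm{col}(-v_2,v_1),\qquad \dot r=\omega\Pi'(\arg v),\qquad \dot x=\frac{\varepsilon^2(y^2-|z|^2-2r\dot r)}{2x}.$$
Then $\nabla V^\top g=y^2-|z|^2$.

Let $\varpi(z)\in[0,1]$ be smooth. Let it equal one where $|v|\ge\varepsilon/2$ and $x\ge\varepsilon$, and zero where $|v|\le\varepsilon/4$ or $x\le\varepsilon/2$. Give every agent the dynamics
$$g_{i1}=\varpi g-(1-\varpi)z,\qquad g_{i2}=\alpha y+\nu r.$$
Since $-\nabla V^\top z=-2V\le-|z|^2$, Assumption 3 holds with $z^*=0$.

Put $U=1+V$, $B=3+\max\Pi^2$, and $U_0=A+B+1$. Start each agent at $y=0$, $v=\mathrm{col}(\varepsilon,0)$, $r=0$, with $x>0$ chosen so that $U=U_0$. Until some agent reaches $x=\varepsilon$, we have $|v|=\varepsilon$ and $\nu r=D_T$. The outputs are therefore those of step 2. For agent $k$,
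$$\dot U\ge-\varepsilon^2U+y_k^2-r^2.$$
If $U(nT)\ge U_0$, this inequality and (8) give
$$U(t)\ge e^{-\varepsilon^2T}U_0-A\ \text{ on that period},\qquad U((n+1)T)\ge e^{-\varepsilon^2T}(U_0+A+\Delta)-A.$$
For small $\varepsilon$, the two right-hand sides exceed $B$ and $U_0$, respectively. Moreover, $U>B$ implies $x^2=\varepsilon^2(U-1-\varepsilon^2-r^2)>\varepsilon^2$. By induction, $x=\varepsilon$ is never reached. Hence these agents produce outputs satisfying (8), which contradicts $y\to0$. ∎

## IV. MAIN RESULTS

We prove the lower bounds first and then construct a controller with matching gain.

### A. Lower Bound for Convex Costs

*Theorem 1:* Under Assumption 1, if $N/m\ge1728$, no admissible controller has gain at most
$$\kappa=\frac{\nu}{144}\Big(\frac Nm\Big)^{2/3}.$$

*Proof:* Suppose that one does. Note that $\kappa\ge\nu\ge\alpha$, and put $\tau=1/(16\kappa)$. Choose a smooth $D_0$ supported in $(0,\tau/2)$, with $0\le D_0\le16/\tau$ and $\int D_0=4$. Let
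$$D(t)=D_0(t)-e^{\alpha\tau}D_0(t-\tau).$$
Then
$$\hat D(\alpha)=0,\qquad \int D^2\le(1+e^{1/8})\frac{64}\tau<\frac{144}\tau. \tag{9}$$

Let $Y=\max_{[0,\tau]}\|y^\circ\|_\infty$. On $[0,\tau]$, both inputs of every local controller are bounded by $2Y$. Definition 2 therefore gives
$$\Big|y_j^\circ(t)-\int_0^tD_0\Big|\le\tau(\alpha+2\kappa e^{1/16})Y\le Y/5.$$
It follows that $Y\le5$, and that $y_j^\circ\ge3$ on $[\tau/2,\tau]$ for all $j$.

Since $\varphi\ge0$, whatever happens after the pulse,
$$\int_0^\infty e^{-\alpha t}\varphi(y_j^\circ)\,dt\ge\frac\tau2e^{-1/16}.$$
By Lemma 2, $y^\circ$ is bounded, so we may transform (6) at $s=\alpha$. Lemma 1 and (9) yield, for every $k$,
$$\hat y_k^\circ(\alpha)\le-\frac Nm\,\frac\tau2e^{-1/16}.$$
The Cauchy–Schwarz inequality gives $\int(y_k^\circ)^2\ge2\alpha\,\hat y_k^\circ(\alpha)^2$. Using $2\alpha\ge\nu$ and $\nu\tau=9(m/N)^{2/3}$, we obtain
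$$\nu^2\int_0^\infty(y_k^\circ)^2dt\ge\frac{(\nu\tau)^3(N/m)^2}{5\tau}=\frac{729}{5\tau}>\int_0^\infty D^2dt$$
for every $k$. This contradicts Lemma 2. ∎

*Remark 2:* Restricting the initial states to a fixed ball does not help. Replace $g_{ij}(z,y)$, $\nabla f_i(y)$, and $q_i$ by $\epsilon g_{ij}(z/\epsilon,y/\epsilon)$, $\epsilon\nabla f_i(y/\epsilon)$, and $\epsilon q_i$. This preserves the assumptions and multiplies all trajectories by $\epsilon$.

### B. Lower Bounds for Quadratic Costs

Here we apply the conformal mapping idea of gain-margin theory [9], [10] to the spectrum of a matrix.

*Theorem 2:* Let $N/m\ge1728$, and let a controller have gain at most $\kappa$.

1) If it is quadratically admissible on some graph satisfying Assumption 1, then $\kappa\ge\nu(N/m)^{1/2}/40$.

2) Let $0<\lambda\le m/(14N)$. If it is quadratically admissible on every $N$-node graph satisfying Assumption 1 and $\bar m\ge\lambda$, then $\kappa\ge\nu\lambda^{-1/2}/180$.

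*Proof:* We prove both bounds for $\max\{\kappa,\nu\}$, still denoted by $\kappa$. This suffices because the first bound exceeds $\nu$.

By Definition 2, the two impulse responses of controller $i$, including feedthrough, have combined absolute mass at most $\kappa e^{\kappa t}$ on $[0,t]$. Integration by parts gives $|K_i|+|C_i|\le10\kappa/9$ on the line $\operatorname{Re}s=10\kappa$. On that line $|s-\alpha|\ge9\kappa$, so $\|\hat W\|_\infty\le9/(61\kappa)$. Consequently,
$$\|\hat G\|_\infty,\ \|\hat WCL'\|_\infty\le20/61<1/e \tag{10}$$
for every Laplacian $L'$ with degrees at most one.

The function
$$J(\zeta)=\frac{\sqrt{1+\zeta}-1}{\sqrt{1+\zeta}+1}$$
is holomorphic on $\mathbb C\setminus(-\infty,-1]$, where $|J(\zeta)|\le\min\{1,|\zeta|\}$. Let $\Omega$ be the open right half-plane with the poles of $K$ and $C$ removed. Suppose that a matrix $X(s)$ is holomorphic on $\Omega$ and has no eigenvalue in $(-\infty,-1]$ there. Suppose also that $\|X\|_\infty\le1/e$ on $\operatorname{Re}s=10\kappa$.

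By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [14, Ch. 6]. For $J(X(s))$, this function is nonpositive, so it extends across the finitely many removed points. It is at most $-1$ on $\operatorname{Re}s=10\kappa$. The three-lines theorem then gives
$$\ln|J(\zeta)|\le-\frac{\alpha}{10\kappa}\le-\frac{\nu}{20\kappa}\quad\text{for each eigenvalue }\zeta\text{ of }X(\alpha). \tag{11}$$

1) For $t\ge0$ and $h=mb_{i_0}+t\mathbf 1$, Lemma 1 shows that $I+t\hat G=\hat W\hat W_h^{-1}$ is invertible on $\Omega$. So (11) applies to $X=\hat G$. The Perron eigenvalue $\zeta$ of $\hat G(\alpha)$ is at least $N/m$. Hence
$$\ln J(\zeta)=-2\operatorname{arsinh}(\zeta^{-1/2})\ge-2\sqrt{m/N},$$
and the first bound follows.

2) Split the nodes into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Give each pair of nodes weight $1/N$ within a group and $t/N$ across the groups, where $0<t\le1$. Write the Laplacian as $L_t=L_1-(1-t)L'$.

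It has the eigenvalue $t$, with a unit eigenvector that is constant on each group and whose squared jump is at most $9/(2N)$. Its other nonzero eigenvalues are at least $1/3$. Thus its effective resistances are at most $6+9/(2Nt)$. By (18) below,
$$1/\bar m\le7N/m+9/(2t)\le1/\lambda\qquad\text{for }t\in[9\lambda,1].$$

Form $\hat W$ with $L_1$. Applying the first part of Lemma 1 to $L_t$ shows that $I-(1-t)\hat WCL'$ is invertible on $\Omega$ for these $t$. So (11) applies to $X=-(1-9\lambda)\hat WCL'$.

The indicator $v$ of the group not containing $i_0$ satisfies $\hat W(\alpha)^{-1}v=C(\alpha)L'v$. Hence $X(\alpha)$ has the eigenvalue $\zeta=9\lambda-1$. Finally,
$$\ln|J(\zeta)|=-2\operatorname{artanh}(3\sqrt\lambda)\ge-9\sqrt\lambda,$$
and the second bound follows. ∎

### C. Optimization Design With Matching Gain

We keep the IM of [1]. Let $\Phi_i$ be the companion matrix of $P_i$, let $\Psi_i=[1\ 0\cdots0]$, and fix $B_i$ so that $M_i=\Phi_i+B_i\Psi_i$ is Hurwitz. For $\mu\ge1$ and $0<\gamma\le1$, consider
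$$\begin{aligned}
u_i&=-\mu(\sigma_i+p_i)-\Psi_i\eta_i, & \sigma_i&=\nabla f_i(y_i)+\ell_i+\zeta_i+\theta_i,\\
\dot\eta_i&=M_i\eta_i+B_iu_i, & \dot\zeta_i&=\mu\gamma\ell_i/8,\\
\dot p_i&=\mu[(1-\gamma)\sigma_i-\gamma p_i], & \dot\theta_i&=\mu(\gamma\ell_i/4-\gamma^2\theta_i),
\end{aligned} \tag{12}$$
with zero initial state. The new states are a momentum $p_i$, in the spirit of [15], and a leaky integrator $\theta_i$.

We first analyze the system
$$\begin{gathered}\dot e=-\sigma-p+d,\qquad \dot p=(1-\gamma)\sigma-\gamma p,\qquad \sigma=\psi(e)+Le+\bar\zeta+\theta,\\ \dot{\bar\zeta}=\gamma Le/8,\qquad \dot\theta=\gamma Le/4-\gamma^2\theta,\end{gathered} \tag{13}$$
where $\psi_i(e_i)=\nabla f_i(y^*+e_i)-\nabla f_i(y^*)$, $\mathbf 1^\top\bar\zeta(0)=0$, and $\theta(0)=0$. Below, $c$ denotes constants that may depend on the data and the initial state, but not on $t$.

*Lemma 3:* Under Assumptions 1 and 2, let $\gamma^3\le m/N$ and $\gamma^4\le\bar m/8$. Then every solution of (13) satisfies
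$$\|e\|_t\le c+8\gamma^{-2}\|d\|_t,$$
and it is bounded if $d\in L^2$. If the costs are quadratic and also $\gamma^2\le\bar m$, the factor $8\gamma^{-2}$ can be replaced by $11/\gamma$.

*Proof:* Introduce $x,\tilde x,\chi$ by
$$\dot x=\gamma^2\tilde x,\quad \tilde x=e-x,\quad x(0)=0,\qquad \dot\chi=\gamma e/8,\quad L\chi(0)=\bar\zeta(0).$$
Then $\bar\zeta=L\chi$ and $\theta=Lx/(4\gamma)$. Thus $\sigma=\psi(e)+Ln$ with $n=e+\chi+x/(4\gamma)$. We estimate $\sigma^\top\vartheta$ in two ways, where
$$\vartheta=e+\tilde x+\frac4\gamma\dot e=\frac4\gamma\dot n+\frac e2 .$$
This choice combines a Popov multiplier with a Zames–Falb multiplier [16].

1) *Costs and graph.* Let $F\ge0$ satisfy $\nabla F=\psi$ and $F(0)=0$. Let $f_j$ be $m$-strongly convex, and write $|x|_L^2=x^\top Lx$. Monotonicity of the gradients gives
$$\psi(e)^\top\tilde x\ge\psi(x)^\top\tilde x=\frac{d}{dt}\frac{F(x)}{\gamma^2},\qquad \psi(e)^\top e\ge me_j^2\ge mx_j^2+\frac d{dt}\frac{mx_j^2}{\gamma^2}.$$
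The second expression for $\vartheta$ gives
$$n^\top L\vartheta=\frac d{dt}\Big[\frac{2|n|_L^2+2|\chi|_L^2}\gamma+\frac{|x|_L^2}{16\gamma^3}\Big]+\frac{|e|_L^2}2+\frac{|x|_L^2}{8\gamma}.$$
Let $S_1$ be the sum of the bracket and $(F(x)+mx_j^2)/\gamma^2+4F(e)/\gamma$. Applying (2) to $x-x_j\mathbf 1$ yields $|x|^2\le2Nx_j^2+2|x|_L^2/\bar m$. Therefore
$$\sigma^\top\vartheta\ge\dot S_1+mx_j^2+\frac{|x|_L^2}{8\gamma}\ge\dot S_1+\frac{\gamma^3}2|x|^2. \tag{14}$$

2) *Momentum.* Let
$$S_2=\frac{|\gamma e-p|^2+|\gamma\tilde x-p|^2+2|p|^2}{2\gamma}.$$
The derivatives of $\gamma e-p$ and $\gamma\tilde x-p$ are $\gamma d-\sigma$ and $\gamma d-\sigma-\gamma^3\tilde x$. Hence
$$\begin{aligned}\dot S_2+\sigma^\top\vartheta={}&-\gamma^3|\tilde x|^2-2|p|^2-\tfrac4\gamma|\sigma|^2+\gamma d^\top(e+\tilde x)\\&-2\sigma^\top p+\tfrac4\gamma\sigma^\top d-2d^\top p+\gamma^2\tilde x^\top p.\end{aligned}$$
The four terms on the second line are bounded, in order, by
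$$2|\sigma|^2+\tfrac12|p|^2,\qquad \tfrac2\gamma(|\sigma|^2+|d|^2),\qquad |d|^2+|p|^2,\qquad \tfrac12(\gamma^3|\tilde x|^2+|p|^2).$$
Also $\gamma d^\top(x+2\tilde x)\le\frac{\gamma^3}4(|x|^2+|\tilde x|^2)+\frac5\gamma|d|^2$. Combining these bounds with (14),
$$\dot S_1+\dot S_2\le-\frac{\gamma^3}4(|x|^2+|\tilde x|^2)+\frac8\gamma|d|^2\le-\frac{\gamma^3}8|e|^2+\frac8\gamma|d|^2. \tag{15}$$
The function $S_1+S_2$ is nonnegative, and a bound on it bounds $e,p,\bar\zeta,\theta$. Integrating (15) proves the first two claims.

3) *Quadratic costs.* Now $\psi(e)=He$ with $H\succeq0$ diagonal and $H+L\succeq\gamma^2I$. By (15), the free response of $e$ is in $L^2$, and the transfer matrix from $d$ to $e$ is stable. Its inverse is
$$sI+\frac{s+1}{s+\gamma}\big[H+(1+\beta(s))L\big],\qquad \beta(s)=\frac\gamma{8s}+\frac\gamma{4(s+\gamma^2)}.$$
At $s=\mathrm i\omega\ne0$, the quadratic form of this matrix on a complex unit vector is $Z=s+\rho Q$, where
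$$\rho\ge\gamma^2,\qquad Q=\Big(1+\frac{1-\gamma}{s+\gamma}\Big)(1+r\beta),\qquad r\in[0,1].$$
It suffices to prove $|Z|\ge\gamma/11$.

The real parts of $1/[s(s+\gamma)]$ and $1/[(s+\gamma^2)(s+\gamma)]$ are at least $-1/(\omega^2+\gamma^2)$. Together with $\operatorname{Re}\beta\ge0$, this gives
$$\operatorname{Re}Q\ge1+\frac{5\gamma(1-\gamma)}{8(\omega^2+\gamma^2)}\ge\frac38+\frac{5\gamma}{8(\omega^2+\gamma^2)}.$$
For $|\omega|\le\gamma$, we get $\operatorname{Re}Z\ge5\gamma/16$.

For $|\omega|\ge\gamma$, we have $|Q|\le\frac{11}8(1+1/|\omega|)$. If $\rho|Q|\le|\omega|/2$, then $|Z|\ge\gamma/2$. Otherwise,
$$\operatorname{Re}Z\ge\frac{4\omega^2}{11(1+|\omega|)}\cdot\frac{5\gamma(1+\omega^2)}{16\omega^2}\ge\frac\gamma{11},$$
because $(1+\omega^2)/(1+|\omega|)\ge4/5$. ∎

*Theorem 3:* Let $0<\lambda\le m/N$. There is a constant $C_*$, depending only on the list of IMs, for which the following holds on all $N$-node graphs satisfying Assumption 1 and $\bar m\ge\lambda$.

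1) For some $\gamma,\mu$, the controller (12) is admissible and has gain at most $C_*\nu[(N/m)^{2/3}+\lambda^{-1/2}]$.

2) For some $\gamma,\mu$, it is quadratically admissible and has gain at most $C_*\nu\lambda^{-1/2}$.

In both cases, the parameters depend on the graph only through $N$ and $\lambda$.

*Proof:* We use the transformation of [1, Sec. III]. Let $v_i$ collect $q_i+g_{i2}(z_i^*,y^*)$ and its derivatives, so that $\dot v_i=\Phi_iv_i$. With $\bar\eta_i=\eta_i-v_i-B_ie_i$,
$$\begin{gathered}\dot{\bar\eta}_i=M_i\bar\eta_i+M_iB_ie_i-B_i\bar g_{i2},\qquad \dot e_i=-\mu(\sigma_i+p_i)+d_i,\\ d_i=\bar g_{i2}-\Psi_i\bar\eta_i-\Psi_iB_ie_i.\end{gathered} \tag{16}$$
Assumption 3 gives $\|\bar z_i\|_t\le c+\|e_i\|_t$, and hence $\|\bar g_{i2}\|_t\le c+2\nu\|e_i\|_t$. Since $M_i$ is Hurwitz and $\nu\ge1$,
$$\|d\|_t\le c+C_0\nu\|e\|_t, \tag{17}$$
where $C_0\ge1$ depends only on the IMs.

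Put $\bar\zeta_i=\zeta_i+\nabla f_i(y^*)$. In the time variable $\mu t$, the states $(e,p,\bar\zeta,\theta)$ obey (13) with input $d/\mu$. In the two cases, choose respectively
$$\gamma=\min\{(m/N)^{1/3},(\lambda/8)^{1/4}\},\quad \mu=16C_0\nu/\gamma^2,$$
$$\gamma=(\lambda/2)^{1/2},\quad \mu=22C_0\nu/\gamma.$$
The relevant conditions of Lemma 3 hold, since $\lambda\le m/N\le1/2$.

Lemma 3 and (17) give $\|e\|_t\le c+\|e\|_t/2$. Thus $e,d\in L^2$ on the maximal interval of existence. Lemma 3 bounds $(e,p,\bar\zeta,\theta)$, Assumption 3 bounds $\bar z$, and (16) bounds $\bar\eta$. So the solution exists for all time and $\dot e$ is bounded. Barbalat's lemma gives $e\to0$.

Finally, the absolute row sums of the coefficients in (12) are at most an IM-dependent multiple of $\mu$. Remark 1 yields the gain bounds. ∎

## V. APPLICATIONS TO TYPICAL NETWORKS

Let $R_{ij}$ be the effective resistance between nodes $i$ and $j$, and let $R=\max R_{ij}$. The solution of $(L+mE_i)x=b_j$ has $x_i=1/m$ and $Lx=b_j-b_i$, so $x_j=1/m+R_{ij}$. Taking the trace of $(L+mE_i)^{-1}$ gives
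$$1/\bar m\le N/m+NR. \tag{18}$$
Theorems 1–3 now imply the following.

*Corollary 1:* Under Assumption 1, let $N/m\ge1728$.

1) On any graph with $R\le N^{1/3}$, the least gain of an admissible controller is $\Theta(\nu(N/m)^{2/3})$.

2) On graphs with $R=O(1)$, the least gain of a quadratically admissible controller is $\Theta(\nu(N/m)^{1/2})$.

3) For $0<\lambda\le m/(14N)$, the least gain of a controller admissible on all graphs with $\bar m\ge\lambda$ is $\Theta(\nu[(N/m)^{2/3}+\lambda^{-1/2}])$.

With equal weights normalized to unit degree, complete graphs, regular expanders, and cubic tori of fixed dimension at least three have $R=O(1)$. Square tori have $R=O(\log N)$ [17]. The first statement therefore covers all these families for large $N$.

## VI. EXAMPLE

We show that the linear growth in [1] belongs to the controller itself, and cannot be removed by a sharper analysis. Let the roots of each $P_i$ lie on the imaginary axis, as for steps, sinusoids, and ramps. Put
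$$Q_i(s)=\det(sI-M_i)/P_i(s),\qquad \bar Q=\max_i\sup_{s\ge1/2}Q_i(s).$$
Each $Q_i$ is positive for real $s>0$.

With gain parameter $\kappa$, the controller [1, eq. (28)] has $K_i=\kappa Q_i$ and $C_i=\kappa(1+\kappa/s)Q_i$. Its gain is at least $\kappa$, by its feedthrough. Take $\alpha=\nu$ and $h=mb_1$. If the controller is quadratically admissible, Lemma 1 requires the symmetric matrix
$$(s-\nu)\,\mathrm{diag}(1/Q_i(s))+\kappa\big[mE_1+(1+\kappa/s)L\big]$$
to be nonsingular for all real $s>0$.

This matrix is positive definite at $s=\nu$, and hence also at $s=\nu/2$. Testing it there on $\mathbf 1$ gives
$$\kappa>\frac{\nu N}{2\bar Qm}.$$
On a complete graph with weights $1/N$, the design (12) reduces this order from $N/m$ to $(N/m)^{2/3}$. By Theorem 1, no admissible controller can reduce it further.

## VII. CONCLUSION

For the nonlinear agents and convex costs of [1, Th. 2], the least gain of a linear time-invariant distributed controller is of order $\nu(N/m)^{2/3}$ on graphs with small effective resistance. The obstruction is a short pulse that activates all gradients at once and leaves every agent enough energy to repeat it. Quadratic costs allow the exponent $1/2$ when the resistances are bounded. The lower bounds do not cover nonlinear or adaptive controllers. Whether the term $\bar m^{-1/2}$ is needed on a known, poorly connected graph, such as a path, also remains open.
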